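# A Morse Lemma for Compact Gradient Tracking in Shape Optimization

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49Q10, 49K40, 58E05, 35R30.

*Key words and phrases.* Shape calculus, compact shape Hessian, Morse lemma, ill-posed problem, logarithmic stability.

**Abstract.** We study the tracking of the gradient of a Poisson state on a fixed compact subset of a variable star-shaped domain in $\mathbb R^n$. Eppler and Harbrecht showed that the shape Hessian at a stationary domain is compact. We prove that, after a local $C^\infty$ change of coordinates, the functional itself is exactly the quadratic function defined by this compact Hessian. We assume a smooth right-hand side and Dirichlet datum, a boundary of class $H^s$ with $s>(n+3)/2$, and a prescribed volume. We also assume that the difference of the state and the Dirichlet datum has a nowhere vanishing normal derivative.

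Under the same assumptions, the local modulus of stability of the nonlinear problem is asymptotically equal to that of its Hessian. In the plane, for tracking on a Jordan region, we determine its exact leading term.

## Introduction

In many design problems a field has to take prescribed values in a region $B$ at a positive distance from the boundary being designed. A model is the minimization of
$$J(\Omega)=\frac12\int_B|\nabla u-\nabla u_d|^2\,d\mathbf x,\qquad -\Delta u=f\ \text{ in }\Omega,\quad u=g\ \text{ on }\partial\Omega .$$
Eppler and Harbrecht [8, Proposition 1.7] proved that the shape Hessian at a stationary domain $\Omega^\star$ is compact from $H^{1/2}$ to $H^{-1/2}$. Compactness is known for many related functionals, see [4] for a recent example. Afraites, Dambrine and Kateb [1] obtained in addition superpolynomial decay of the eigenvalues in impedance tomography.

These results concern the second derivative at a single domain. A coercive Hessian can control the Taylor remainder, and hence the functional, see [5]. A compact one need not: in Example 1.3 the remainder exceeds the quadratic term by an arbitrarily large factor, arbitrarily close to $\Omega^\star$. The usual Morse lemmas do not close this gap. Palais [15] requires an invertible Hessian, and Gromoll and Meyer [13] a Fredholm one. Tromba [16] and Golubitsky and Marsden [12] require the derivative of the functional at all nearby points to lie in the range of the Hessian.

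The present paper extends the compactness theorem from the Hessian to the whole functional. We parametrize the star-shaped domains with the volume of $\Omega^\star$ by functions $h\in H^s$ of mean zero. Theorem 2.4 provides a local $C^\infty$ diffeomorphism $\Phi$ of this space, with $\Phi(0)=0$ and $\Phi'(0)=I$, such that
$$J(\Omega_h)=J(\Omega^\star)+\tfrac12\nabla^2J(\Omega^\star)[\Phi(h),\Phi(h)].$$
There is no remainder and no loss of derivatives. We know of no earlier Morse lemma for a shape functional with compact Hessian.

The theorem holds in every dimension $n\ge2$, under assumptions stronger than those needed for compactness alone. The functions $f,g$ are smooth, $\partial\Omega^\star$ is of class $H^s$ with $s>(n+3)/2$, and $\partial(g-u)/\partial\mathbf n$ has no zeros on $\partial\Omega^\star$. The bound on $s$ is the threshold for the embedding into $C^2$. The volume constraint, also used in the computations of [8], cannot be dropped (Remark 2.6).

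For the identification of unknown boundaries, logarithmic stability estimates and examples of exponential instability are known, see [2] and [6]. Under the assumptions above, we show that the local modulus of stability of $J$ and the modulus of its Hessian have ratio tending to one (Theorem 3.1). For $n=2$ and a Jordan region $B$, we compute the leading term including its constant (Theorem 3.2).

The proof rests on an approximate form of the range invariance condition of regularization theory, cf. [14]. We obtain it from a frequency function argument in the manner of [10]. It holds only on one frequency scale at a time, in neighbourhoods that shrink with the scale. To get a single chart, we minimize out the singular directions of the linearized problem block by block, and sum the resulting splittings.

Section 1 contains the shape calculus and the elliptic estimates. Section 2 constructs the chart, and Section 3 treats the modulus of stability. Throughout, $C\lesssim D$ stands for an inequality up to a constant factor that is independent of the functions and scales involved, and $C\sim D$ stands for both $C\lesssim D$ and $D\lesssim C$.

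## 1. Analyzing the Stationary Domain

**1.1. The Tracking Problem.** Let $n\ge2$ and $f,g\in C^\infty(\mathbb R^n)$. Let $B$ be compact with nonempty interior, and let $\nabla u_d\in Y:=L^2(B)^n$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $Y$.

For a function $h=\sum_\ell h_\ell$ on the unit sphere $\mathbb S$, expanded in spherical harmonics, put
$$\|h\|_t^2=\sum_{\ell\ge0}(1+\ell)^{2t}\|h_\ell\|_{L^2(\mathbb S)}^2 .$$
Let $X^t\subset H^t(\mathbb S)$ be the subspace of mean zero and $\Pi$ the orthogonal projection onto it. Let $P_N$ be the orthogonal projection onto the span $V_N$ of the harmonics with $2\le1+\ell\le N$.

Given a star-shaped domain $\Omega^\star\supset B$ with boundary $\Gamma$ and radial function $r^\star>0$, let $\Omega_h$ be the domain with radial function
$$r_h=\big((r^\star)^n+nh\big)^{1/n}.$$
Since $|\Omega_h|=|\Omega^\star|+\int_{\mathbb S}h$, the volume constraint says that $h$ has mean zero. We write $u_h$ for the state on $\Omega_h$ and $J(h)=J(\Omega_h)$. The following assumptions are in force throughout.

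- **(A1)** $r^\star\in H^s(\mathbb S)$ with $s>(n+3)/2$.
- **(A2)** $\partial(g-u_0)/\partial\mathbf n$ has no zeros on $\Gamma$.
- **(A3)** $\nabla J(0)[h]=0$ for all $h\in X^s$.

By (A1), $\Gamma$ and $u_0$ are of class $C^{2,\alpha}$ for some $\alpha>0$. By Hopf's lemma, (A2) holds for instance if $f>0$ and $g=0$. We set $\sigma=s-1/2$ and fix
$$a,\beta\in(1/2,1)\quad\text{with}\quad a+\beta<s-(n+1)/2. \tag{1.1}$$
Then $H^{s-a}(\mathbb S)\subset C^{1,\beta}(\mathbb S)$ and $H^{s-a-1}(\mathbb S)\subset L^\infty(\mathbb S)$. Moreover, functions in $C^{0,\beta}(\mathbb S)$ are multipliers of $H^t(\mathbb S)$ for $|t|\le1/2$.

Let $\widehat{\mathbf x}=\mathbf x/|\mathbf x|$, $\varrho(\mathbf x)=|\mathbf x|/r^\star(\widehat{\mathbf x})$, and $U_d=\{1-d<\varrho<1\}$. Fix $d_0\in(0,1/2)$ with $\varrho<1-d_0$ on $B$. We call $h\in X^s$ *admissible* if $r_h>(1-d_0)r^\star$. The admissible functions form a convex set.

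**1.2. Shape Calculus.** We identify functions on $\partial\Omega_h$ with functions on $\mathbb S$ by radial projection, and write $\langle\cdot,\cdot\rangle$ for the duality extending the inner product of $L^2(\mathbb S)$. Put
$$R(h)=\nabla(u_h-u_0)|_B,\qquad m_h=r_h^{1-n}\,\widehat{\mathbf x}\cdot\nabla(g-u_h)|_{\partial\Omega_h}.$$
The classical formula for the local shape derivative [8, (1.8)] says that $R'(h)\xi=\nabla v|_B$, where $v$ is harmonic in $\Omega_h$ with boundary values $m_h\xi$.

For $y\in Y$, extended by zero outside $B$, the adjoint state $p_h\in H^1_0(\Omega_h)$ solves $\Delta p_h=\operatorname{div}y$. Define $\pi_hy\in X^{-1/2}$ by
$$\langle\pi_hy,\varphi|_{\partial\Omega_h}\rangle=\int_{\Omega_h}(y-\nabla p_h)\cdot\nabla\varphi,\qquad\varphi\in H^1(\Omega_h). \tag{1.2}$$
Thus $\pi_hy$ is $-\partial p_h/\partial\mathbf n$ times the surface Jacobian. Taking $\varphi=v$ gives
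$$(R'(h)\xi,y)=\langle\pi_hy,m_h\xi\rangle . \tag{1.3}$$
At $h=0$ we write $m,p,\pi$. The operator $A:=R'(0)$ is bounded from $X^{1/2}$ to $Y$, and $A^*y=\Pi(m\,\pi y)$.

We shall use repeatedly that
$$\|\Pi(m\xi)\|_t\sim\|\xi\|_t,\qquad\xi\in X^t,\quad|t|\le1/2. \tag{1.4}$$
Indeed, $m^{\pm1}\in C^1(\mathbb S)$ have one sign. If $m\xi=\Pi(m\xi)+c$, then $0=\int\xi=\langle\Pi(m\xi),1/m\rangle+c\int1/m$. Hence $|c|\lesssim\|\Pi(m\xi)\|_t$, which gives (1.4).

To compare different domains, fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ near $0$ and is supported in $[0,1)$. For $\mu\ge2/d_0$ set $\chi_\mu=\chi(\mu(1-\varrho))$ and
$$T_h(\mathbf x)=\mathbf x+\chi_\mu(\mathbf x)\Big(\frac{r_h}{r^\star}(\widehat{\mathbf x})-1\Big)\mathbf x,\qquad\mathbf G_h=(\det DT_h)\,DT_h^{-1}DT_h^{-\top}.$$
Then $T_h$ is the identity outside $U_{1/\mu}$. The appropriate norm for $h$ is
$$\kappa_\mu(h)=\|h\|_{C^{1,\beta}}+\mu\|h\|_{L^\infty}.$$

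**Lemma 1.1.** *There is $\kappa_0>0$, independent of $\mu$, such that $T_h$ is a diffeomorphism from $\overline{\Omega^\star}$ onto $\overline{\Omega_h}$ whenever $\kappa_\mu(h)<\kappa_0$. On this ball the maps*
$$h\mapsto\mathbf G_h\in L^\infty(\Omega^\star),\qquad h\mapsto m_h\in C^{0,\beta}(\mathbb S),\qquad h\mapsto R(h)\in Y$$
*are $C^\infty$. Each of their derivatives with respect to the norm $\kappa_\mu$ is bounded independently of $h$ and $\mu$.*

*Proof.* We have $\kappa_\mu(h_1h_2)\lesssim\kappa_\mu(h_1)\|h_2\|_{C^{1,\beta}}$. So the binomial series for $r_h/r^\star-1$ converges in the norm $\kappa_\mu$ on a ball of fixed radius, uniformly in $\mu$. The matrix $DT_h-I$ is linear in this function and bounded by a multiple of its $\kappa_\mu$-norm. For small $\kappa_0$, the map $T_h$ is therefore a local diffeomorphism that is increasing on each ray. The claims on $T_h$ and $\mathbf G_h$ follow.

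For $m_h$ and $R$ it suffices to take $\mu=2/d_0$, because $\kappa_\mu$ increases with $\mu$. The function $\tilde u_h=(u_h-g)\circ T_h$ vanishes on $\Gamma$ and solves
$$-\operatorname{div}(\mathbf G_h\nabla\tilde u_h)=\big((f+\Delta g)\circ T_h\big)\det DT_h .$$
The coefficient in $C^{0,\beta}$ and the right-hand side in $L^\infty$ depend smoothly on $h$, with bounded derivatives. The solution operator of $-\Delta w=f_1+\operatorname{div}\mathbf f_2$, $w|_\Gamma=0$, is bounded from $L^\infty\times C^{0,\beta}$ to $C^{1,\beta}$ [11, Theorems 8.33 and 8.34]. By a Neumann series, $h\mapsto\tilde u_h\in C^{1,\beta}(\overline{\Omega^\star})$ is smooth with bounded derivatives. The chain rule completes the proof. □

**1.3. The Hessian and the Taylor Remainder.** We first recover the compactness result of [8] in the form needed below.

**Lemma 1.2.** *For admissible $h$,*
$$J(h)=J(0)+\tfrac12\|R(h)\|^2,\qquad\text{and hence}\qquad\nabla^2J(0)[\xi,\xi]=\|A\xi\|^2. \tag{1.5}$$
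*For each integer $k\ge1$ there is a closed subspace of $X^{1/2}$ of codimension $\lesssim k^{n-1}$ on which $\|A\xi\|\lesssim2^{-k}\|\xi\|_{1/2}$. In particular, $A$ is compact.*

*Proof.* Let $y=\nabla(u_0-u_d)|_B$. By (A3) and (1.4), $\pi y=0$. Thus $p$ has zero Cauchy data on $\Gamma$, and it vanishes in $U_{d_0}$ by unique continuation, as in [8, Lemma 1.2]. Its extension by zero is then the adjoint state on every admissible $\Omega_h$, so $\pi_hy=0$. Integrating (1.3) along a segment gives $(R(h),y)=0$, which proves (1.5).

Cover $B$ by finitely many balls whose doubles lie in $\Omega^\star$. Let $v$ be the harmonic extension of $m\xi$, and require its derivatives of orders $1,\dots,k$ to vanish at the centres. Since $v$ is harmonic, these are $\mathcal O(k^{n-1})$ linear conditions. Expansion in homogeneous harmonic polynomials shows that the $L^2$-norm of $\nabla v$ on each ball is at most $2^{-k}$ times the norm on its double. □

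**Example 1.3.** Let $\Omega^\star$ be the unit disc, $B$ the concentric disc of radius $b<1$, $f=4$, $g=0$ and $u_d=u_0=1-|\mathbf x|^2$. Then $u_h-u_0$ is harmonic with boundary values $2h$. Its terms $v_1,v_2$ of first and second order in $h$ satisfy $v_1=2h$ and $v_2=-h\,\partial_rv_1$ on the unit circle.

Take $h=\tau(\cos k\theta+\cos(k+1)\theta)$ with $\tau=k^{-3s}$. Then $v_2$ contains the term $-(2k+1)\tau^2x_1$, and the third order remainder of $R$ is $\mathcal O(\|h\|_s^3)=\mathcal O(\tau^2)$. For large $k$ we get $\|R(h)\|\gtrsim k\tau^2$, whereas $\|Ah\|\lesssim\tau k^{1/2}b^k$. Thus $h\to0$ in $X^s$, but $(J(h)-J(0))/\nabla^2J(0)[h,h]\to\infty$.

**1.4. Two Frequency Estimates.** For a harmonic function $v$ and a level surface $S=S(\tau)$ of $\varrho$, put
$$H(\tau)=\int_Sv^2|\nabla\varrho|,\qquad F(\tau)=\int_S\Big(\frac{\partial v}{\partial\mathbf n}\Big)^2\frac1{|\nabla\varrho|}.$$
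We consider two cases.

(a) The function $v\in H^1(\Omega^\star)$ is harmonic, and $S=\{\varrho=\tau\}$ with $1/2\le\tau\le1$. We put $D(\tau)=\int_{\{\varrho<\tau\}}|\nabla v|^2$ and $F_0=0$.

(b) The function $v=p$ is an adjoint state, and $S=\{\varrho=1-\tau\}$ with $0\le\tau\le d_0$. We put $D(\tau)=\int_{U_\tau}|\nabla p|^2$ and $F_0=2F(0)\sim\|\pi y\|_0^2$.

In both cases $H$ and $D$ are continuous on the closed interval, and in its interior
$$D^2\le HF,\qquad|H'-2D|\le C_0H,\qquad D'\ge2F-C_0D-F_0, \tag{1.6}$$
where $C_0$ depends only on $\Omega^\star$.

To see this, orient $\mathbf n$ towards increasing $\tau$. Green's formula gives $D=\int_Sv\,\partial v/\partial\mathbf n$, and hence the first inequality. The second follows from the divergence theorem for $v^2\nabla\varrho$ and the coarea formula. For the third, use the Lipschitz field $\mathbf Z=\varrho\nabla\varrho/|\nabla\varrho|^2$ in Rellich's identity
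$$\operatorname{div}\big(|\nabla v|^2\mathbf Z-2(\mathbf Z\cdot\nabla v)\nabla v\big)=|\nabla v|^2\operatorname{div}\mathbf Z-2\,(D\mathbf Z\,\nabla v)\cdot\nabla v .$$
Since $D'=\int_S|\nabla v|^2/|\nabla\varrho|$, integration gives $\tau(D'-2F)=\mathcal O(D)$ in case (a). In case (b) it gives $(1-\tau)(D'-2F)+F(0)=\mathcal O(D)$.

Now let $\lambda(\tau)=\lambda_0e^{-2C_0\tau}$ with $\lambda_0>0$, and put $Q=D-\lambda H$. The first inequality in (1.6) implies $F\ge2\lambda D-\lambda^2H$. The other two then yield
$$Q'\ge(2\lambda-C_0)Q-F_0. \tag{1.7}$$

For integers $j\ge1$ we equip $X^s$ with the Hilbert norm
$$|h|_j=\big(\|h\|_s^2+j^{2\sigma}\|h\|_{1/2}^2\big)^{1/2}.$$
It satisfies $|h|_{j+1}\le2^\sigma|h|_j$. By interpolation,
$$\|h\|_t\le j^{-(s-t)}|h|_j,\qquad1/2\le t\le s. \tag{1.8}$$

**Lemma 1.4.** *The operator $A$ is injective, and $|h|_j\lesssim\|h\|_s+e^j\|Ah\|$ for all $h\in X^s$ and $j\ge1$.*

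*Proof.* Normalize $\|h\|_{1/2}=1$ and put $\nu=\|h\|_0^{-2}\ge1$. Let $v$ be the harmonic extension of $mh$ minus its mean over a fixed ball $B_0\subset B$. Poincaré's inequality gives $\|v\|_{H^1(\Omega^\star)}\lesssim1$ and $\|v\|_{L^2(B_0)}\lesssim\|Ah\|$. By (1.4), $H(1)\gtrsim1/\nu$.

Apply (1.7) in case (a), with $\lambda(1)=D(1)/H(1)\lesssim\nu$. Since $Q(1)=0$, we get $Q\le0$ on $[1/2,1]$. Hence $H'\lesssim\nu H$, and $H(1/2)\ge e^{-C\nu}$.

On the other hand, the three-ball inequality along chains of balls gives
$$\sup_{\{\varrho\le1/2\}}|v|\lesssim\|v\|_{L^2(B_0)}^\vartheta\|v\|_{L^2(\Omega^\star)}^{1-\vartheta}$$
with a fixed $\vartheta\in(0,1)$, see [3]. Therefore $\|Ah\|\ge e^{-C_1\nu}$, which proves injectivity.

Interpolation gives $\nu^\sigma\le\|h\|_s$. If $C_1\nu\ge j/2$, it follows that $j^\sigma\lesssim\|h\|_s$. Otherwise $j^\sigma\lesssim e^{j/2}\le e^j\|Ah\|$. □

**Lemma 1.5.** *There are $K,c>0$ and $\mu_0\ge2/d_0$ such that, for all $\mu\ge\mu_0$ and $y\in Y$,*
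$$\|\pi y\|_{-1/2}+\|\nabla p\|_{L^2(U_{1/\mu})}\lesssim\|P_{K\mu}A^*y\|_{-1/2}+e^{-c\mu}\|y\|. \tag{1.9}$$

*Proof.* Apply (1.7) in case (b), with $\lambda_0=\mu$. For large $\mu$ we have $2\lambda-C_0\gtrsim\mu$. Integrating from $\tau\le1/\mu$ to $d_0$ and using $Q(d_0)\le D(d_0)\le\|y\|^2$, we obtain
$$Q(\tau)\le E:=CF_0/\mu+e^{-2c\mu}\|y\|^2.$$
On $[0,1/\mu]$ it follows that $D\le\mu H+E$ and $H'\le(2\mu+C_0)H+2E$. Since $H(0)=0$, Gronwall's lemma gives $\mu H\lesssim E$ there, and so $D(1/\mu)\lesssim E$. With $\gamma=A^*y$ and (1.4), this reads
$$\|\nabla p\|_{L^2(U_{1/\mu})}\lesssim\mu^{-1/2}\|\gamma\|_0+e^{-c\mu}\|y\|. \tag{1.10}$$

Poincaré's inequality along rays gives $\|p\|_{L^2(U_{1/\mu})}\lesssim\mu^{-1}\|\nabla p\|_{L^2(U_{1/\mu})}$. Hence $\|\Delta(\chi_\mu p)\|_{L^2}\lesssim\mu\|\nabla p\|_{L^2(U_{1/\mu})}$. By $H^2$-regularity, the trace theorem and (1.10),
$$\|\gamma\|_{1/2}\le C_2\big(\mu^{1/2}\|\gamma\|_0+\mu e^{-c\mu}\|y\|\big).$$
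Insert this into
$$\|\gamma\|_0\le(K\mu)^{1/2}\|P_{K\mu}\gamma\|_{-1/2}+(K\mu)^{-1/2}\|\gamma\|_{1/2}$$
and take $K=4C_2^2$. After absorption, $\mu^{-1/2}\|\gamma\|_0$ is bounded by a multiple of the right-hand side of (1.9). The claim now follows from (1.10) and
$$\|\pi y\|_{-1/2}\lesssim\|\gamma\|_{-1/2}\le\|P_{K\mu}\gamma\|_{-1/2}+(K\mu)^{-1/2}\|\gamma\|_0.\qquad\square$$

**1.5. Linearization on a Single Scale.** Let $\varphi_j$ be $C^\infty$ maps between Hilbert spaces that may depend on $j$, defined on balls about $0$ of a common radius. We call the sequence *small* if
$$\varphi_j(0)=0,\qquad\varphi_j'(0)=0,\qquad\sup\|\varphi_j^{(k)}\|\le C_kj^{-a}\quad\text{for every }k\ge0,$$
with constants $C_k$ independent of $j$.

**Proposition 1.6.** *For every $\delta>0$ there is $j_0$ such that, for $j\ge j_0$ and $|h|_j<\delta$, the function $h$ is admissible and*
$$R(h)=A\big(h+q_j(h)\big)+e^{-j}z_j(h). \tag{1.11}$$
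*The sequences $q_j$ and $z_j$, with values in $X^s$ and $Y$, are small when $X^s$ carries the norm $|\cdot|_j$. For sufficiently small $\delta$ one may take $j_0=1$.*

*Moreover, for each $\xi\in X^{1/2}$ and $j\ge1$ there is $\tilde\xi\in X^s$ with*
$$|\tilde\xi|_j\lesssim j^\sigma\|\xi\|_{1/2},\qquad\|A(\xi-\tilde\xi)\|\lesssim e^{-j}\|\xi\|_{1/2}. \tag{1.12}$$

*Proof.* Put $\mu=j\max\{\mu_0,1/c\}$. By (1.1) and (1.8),
$$\kappa_\mu(h)\lesssim j^{-a}|h|_j. \tag{1.13}$$
We choose $j_0$ so that $h$ is admissible and Lemma 1.1 applies.

We first express $\pi_hy$ through the two quantities estimated in (1.9). For $\mathbf w\in L^2(\Omega^\star)^n$, let $d\in H_0^1(\Omega^\star)$ solve $\operatorname{div}(\mathbf G_h\nabla d)=\operatorname{div}((I-\mathbf G_h)\mathbf w)$. Define $\mathcal B(h)\mathbf w\in H^{-1/2}(\mathbb S)$ by
$$\langle\mathcal B(h)\mathbf w,\varphi|_\Gamma\rangle=\int_{\Omega^\star}\big((I-\mathbf G_h)\mathbf w-\mathbf G_h\nabla d\big)\cdot\nabla\varphi,\qquad\varphi\in H^1(\Omega^\star).$$
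By a Neumann series, the operator $\mathcal B(h)$ is a fixed analytic function of $\mathbf G_h\in L^\infty$ near $I$.

Let $\mathbf w_y$ equal $\nabla p$ on $U_{1/\mu}$ and zero elsewhere. Since $\mathbf G_h=I$ outside $U_{1/\mu}$, the choice $\mathbf w=\mathbf w_y$ gives $d=p_h\circ T_h-p$. Transforming (1.2) to $\Omega^\star$, we find
$$\pi_hy=\pi y+\mathcal B(h)\mathbf w_y .$$
Define $Wy=(\pi y,\mathbf w_y)\in H^{-1/2}(\mathbb S)\times L^2(\Omega^\star)^n$. Then (1.3) becomes
$$R'(h)=W^*\mathcal C(h),\qquad\mathcal C(h)\xi=\big(m_h\xi,\ \mathcal B(h)^*(m_h\xi)\big).$$
Here $\mathcal C(h)$ maps $X^{1/2}$ to $H^{1/2}(\mathbb S)\times L^2(\Omega^\star)^n$. By Lemma 1.1 and (1.13), $\mathcal C(h)-\mathcal C(0)$ and all its derivatives with respect to $|\cdot|_j$ are $\mathcal O(j^{-a})$. Consequently
$$R(h)-Ah=W^*\omega_j(h),\qquad\omega_j(h)=\int_0^1\big(\mathcal C(\tau h)-\mathcal C(0)\big)h\,d\tau,$$
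and the sequence $j^\sigma\omega_j$ is small, because $\|h\|_{1/2}\le j^{-\sigma}|h|_j$.

Next we use Douglas' factorization argument [7]. Give $V_{K\mu}$ the norm $\|\cdot\|_{1/2}$, and define $\mathcal S:V_{K\mu}\times Y\to Y$ by $\mathcal S(q,z)=Aq+e^{-j}z$. Since $c\mu\ge j$, Lemma 1.5 implies $\|Wy\|\lesssim\|\mathcal S^*y\|$ in the respective product norms. Extend the bounded map $\mathcal S^*y\mapsto Wy$ by zero on the orthogonal complement of its domain, and take adjoints. This gives
$$W^*=A\mathcal F_1+e^{-j}\mathcal F_2,$$
where $\mathcal F_1$ and $\mathcal F_2$ map into $V_{K\mu}$ and $Y$, with norms bounded independently of $j$.

On $V_{K\mu}$ we have $|q|_j\lesssim j^\sigma\|q\|_{1/2}$. Therefore $q_j=\mathcal F_1\omega_j$ and $z_j=\mathcal F_2\omega_j$ are small and satisfy (1.11). For (1.12), take $\tilde\xi=\mathcal F_1\mathcal C(0)\xi$. □

## 2. Construction of the Morse Chart

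**2.1. A Uniform Splitting Lemma.** In this section, *near $0$* means on a ball whose radius does not depend on $j$.

Smallness is preserved under composition, on either side, with maps that fix $0$ and have uniformly bounded derivatives of every order. If $\varphi_j$ is small and maps a space into itself, then $\|\varphi_j'\|\le1/2$ near $0$. So $I+\varphi_j$ is injective near $0$. By the contraction principle and the chain rule, it has an inverse near $0$ with uniformly bounded derivatives of every order. The identity
$$(I+\varphi_j)^{-1}-I=-\varphi_j\circ(I+\varphi_j)^{-1}$$
shows that the inverse again differs from $I$ by a small sequence.

The next statement is the classical splitting lemma [13], with uniform bounds.

**Lemma 2.1.** *On products of two Hilbert spaces, let*
$$\Theta_j(l,w)=|l|^2+\mathfrak q_j(w)+\psi_j(l,w),$$
*where $|\cdot|$ is the norm of the first factor, $\mathfrak q_j$ is a quadratic form, $\psi_j(0)=0$, and $\nabla\psi_j$ is small. Near $0$, the equation $\nabla_l\Theta_j=0$ is equivalent to $l=l_j(w)$ with a small sequence $l_j$. Moreover,*
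$$\Theta_j(l_j(w),w)=\mathfrak q_j(w)+\tilde\psi_j(w),\qquad\Theta_j(l,w)=\Theta_j(l_j(w),w)+|l+\varphi_j(l,w)|^2,$$
*where $\tilde\psi_j(0)=0$ and both $\nabla\tilde\psi_j$ and $\varphi_j$ are small.*

*Proof.* Inverting $(l,w)\mapsto(l+\frac12\nabla_l\psi_j,w)$ at $(0,w)$ gives $l_j(w)$. Then $\nabla\tilde\psi_j(w)=\nabla_w\psi_j(l_j(w),w)$ is small. By Taylor's formula, $\Theta_j(l,w)-\Theta_j(l_j,w)=|S_j^{1/2}(l-l_j)|^2$, where
$$S_j=I+\int_0^1(1-\tau)\,\nabla_l^2\psi_j\big(l_j+\tau(l-l_j),w\big)\,d\tau .$$
The self-adjoint operator $S_j-I$ vanishes at $0$. It is $\mathcal O(j^{-a})$ together with all its derivatives, and its norm is at most $1/2$ near $0$. The binomial series shows that $\varphi_j=(S_j^{1/2}-I)(l-l_j)-l_j$ is small. □

**2.2. The Reduced Functionals.** By Lemmas 1.2 and 1.4, $A:(X^s,\|\cdot\|_s)\to Y$ is compact and injective. Let $\Lambda$ be its norm. For $j\ge1$, let $E_j$ be the span of the right singular vectors with singular values in $(\Lambda e^{-j},\Lambda e^{1-j}]$. These spaces are finite dimensional, possibly trivial, and $X^s$ is their orthogonal sum. The images $AE_j$ are mutually orthogonal.

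Put $X_{<j}=E_1\oplus\dots\oplus E_{j-1}$, let $X_{\ge j}$ be its orthogonal complement, and set $A_j=e^jA$. The definition of $E_j$ and Lemma 1.4 give
$$|l|_j\lesssim\|A_jl\|\quad(l\in X_{<j}),\qquad\qquad|w|_j+\|A_jw\|\lesssim\|w\|_s\quad(w\in X_{\ge j}). \tag{2.1}$$
We give $X_{<j}$ the norm $\|A_j\cdot\|$ and $X_{\ge j}$ the norm $\|\cdot\|_s$. Finally, put $\mathcal J(h)=\|R(h)\|^2$.

**Lemma 2.2.** *There are smooth maps $c_j$, defined near $0$ in $X_{\ge j}$, with $c_j(w)\in w+X_{<j}$ and the following properties.*

1. *The derivative $\mathcal J'(c_j(w))$ vanishes on $X_{<j}$, and $|c_j(w)|_j+e^j\|R(c_j(w))\|\lesssim\|w\|_s$.*
2. *There is $\delta_0>0$, independent of $j$, with this property: if $h\in w+X_{<j}$, $|h|_j+e^j\|R(h)\|<\delta_0$, and $\mathcal J'(h)$ vanishes on $X_{<j}$, then $h=c_j(w)$.*
3. *The reduced functional $\mathcal J_j=\mathcal J\circ c_j$ satisfies $e^{2j}\mathcal J_j(w)=\|A_jw\|^2+\tilde\psi_j(w)$, where $\tilde\psi_j(0)=0$ and $\nabla\tilde\psi_j$ is small.*

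*Proof.* Let $\mathcal P_j$ and $\mathcal Q_j$ be the orthogonal projections of $(X^s,\|\cdot\|_s)$ onto $X_{<j}$ and of $Y$ onto $AX_{<j}$. Then $\mathcal Q_jA=A\mathcal P_j$. By (2.1), $I-\mathcal P_j$, and hence $\mathcal P_j$, is uniformly bounded in the norm $|\cdot|_j$.

Use Proposition 1.6 with $j_0=1$, and define
$$\Psi_j(h)=h+\mathcal P_jq_j(h)+A_j^{-1}\mathcal Q_jz_j(h).$$
By (2.1), $\Psi_j-I$ is small for the norm $|\cdot|_j$. It takes values in $X_{<j}$, and (1.11) gives
$$A_j\mathcal P_j\Psi_j(h)=e^j\mathcal Q_jR(h). \tag{2.2}$$

Again by (2.1), the map $\Xi_j(l,w)=\Psi_j^{-1}(l+w)$ is defined near $0$ in $X_{<j}\times X_{\ge j}$. As a map into $(X^s,|\cdot|_j)$, it has uniformly bounded derivatives of every order. Its values lie in $w+X_{<j}$, and $\partial_l\Xi_j$ is an automorphism of $X_{<j}$. From (1.11) and (2.2),
$$e^jR(\Xi_j(l,w))=A_jl+A_jw+N_j(l,w),\qquad N_j=\big(A_j(I-\mathcal P_j)q_j+(I-\mathcal Q_j)z_j\big)\circ\Xi_j .$$
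The sequence $N_j$ is small, because $A_j$ is uniformly bounded on $X_{\ge j}$. Hence
$$\Theta_j:=e^{2j}\mathcal J\circ\Xi_j=\|A_jl\|^2+\|A_jw\|^2+2\big(A_j(l+w),N_j\big)+\|N_j\|^2$$
satisfies the hypotheses of Lemma 2.1. The choice $c_j(w)=\Xi_j(l_j(w),w)$ gives properties 1 and 3.

For property 2, write $\Psi_j(h)=l+w$. Then $\|w\|_s\le|h|_j$, and $\|A_jl\|\le e^j\|R(h)\|$ by (2.2). If $\delta_0$ is small, $(l,w)$ lies in the ball of Lemma 2.1, and $h=\Xi_j(l,w)$. Since $\nabla_l\Theta_j(l,w)=0$, we conclude that $l=l_j(w)$. □

Each $\mathcal J_j$ has been constructed directly from $R$, so the radii do not shrink as $j$ grows. It remains to relate consecutive scales.

**Lemma 2.3.** *There is a small sequence $\varphi_j$ from $X_{\ge j}$ to $E_j$, both with the norm $\|\cdot\|_s$, such that near $0$*
$$\mathcal J_j(\xi+w)=\mathcal J_{j+1}(w)+\big\|A\big(\xi+\varphi_j(\xi+w)\big)\big\|^2,\qquad\xi\in E_j,\quad w\in X_{\ge j+1}. \tag{2.3}$$

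*Proof.* On $E_j$ we have $\|A_j\xi\|\sim\|\xi\|_s$. By property 3, Lemma 2.1 applies to
$$e^{2j}\mathcal J_j(\xi+w)=\|A_j\xi\|^2+\|A_jw\|^2+\tilde\psi_j(\xi+w).$$
It yields a critical point $\xi_j(w)$, and it yields (2.3) with $\mathcal J_j(\xi_j(w)+w)$ in place of $\mathcal J_{j+1}(w)$. So it suffices to prove that $h:=c_j(\xi_j(w)+w)$ equals $c_{j+1}(w)$.

We have $h\in w+X_{<j+1}$, and $\mathcal J'(h)$ vanishes on $X_{<j}$. The derivative of $c_j$ in a direction $\xi\in E_j$ belongs to $\xi+X_{<j}$. Therefore
$$\mathcal J'(h)\xi=\mathcal J_j'(\xi_j(w)+w)\,\xi=0,$$
and $\mathcal J'(h)$ vanishes on all of $X_{<j+1}$. By property 1,
$$|h|_{j+1}+e^{j+1}\|R(h)\|\lesssim\|\xi_j(w)+w\|_s\lesssim\|w\|_s .$$
For $w$ near $0$, property 2 at the scale $j+1$ gives $h=c_{j+1}(w)$. □

**2.3. The Normal Form.** Summing over the scales gives the main result.

**Theorem 2.4.** *Let $f,g$ be smooth and assume (A1)–(A3). There is a $C^\infty$ diffeomorphism $\Phi$ from a neighbourhood $\mathcal U$ of $0$ in $X^s$ onto a ball of $X^s$, with $\Phi(0)=0$ and $\Phi'(0)=I$, such that*
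$$J(h)=J(0)+\tfrac12\nabla^2J(0)[\Phi(h),\Phi(h)]\qquad\text{for all }h\in\mathcal U .$$
*The map $\Phi-I$ has relatively compact range. The Hessian is positive on nonzero directions and compact from $X^{1/2}$ to $X^{-1/2}$.*

*Proof.* Denote by $h^{j}$ and $h^{\ge j}$ the components of $h$ in $E_j$ and $X_{\ge j}$. Since $\|h^{\ge j}\|_s\le\|h\|_s$, all terms of
$$\Phi(h)=h+\sum_{j\ge1}\varphi_j(h^{\ge j})$$
are defined on one ball of $X^s$. They take values in mutually orthogonal spaces. Hence the $k$-th derivative of the sum over $j>N$ is bounded by
$$C_k\Big(\sum_{j>N}j^{-2a}\Big)^{1/2},$$
which tends to zero because $a>1/2$. Thus $\Phi$ is $C^\infty$, $\Phi(0)=0$ and $\Phi'(0)=I$. The inverse function theorem provides $\mathcal U$. As a uniform limit of bounded maps with finite dimensional range, $\Phi-I$ has relatively compact range.

Since $X_{<1}=\{0\}$, we have $\mathcal J_1=\mathcal J$. By Lemma 2.2, $\mathcal J_j(h^{\ge j})\lesssim e^{-2j}\to0$. Summing (2.3) and using the orthogonality of the spaces $AE_j$, we obtain
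$$\|R(h)\|^2=\sum_{j\ge1}\big\|A\big(h^j+\varphi_j(h^{\ge j})\big)\big\|^2=\|A\Phi(h)\|^2 .$$
Lemmas 1.2 and 1.4 complete the proof. □

The degeneracy of the Hessian now passes to the functional, in a neighbourhood independent of the required accuracy.

**Corollary 2.5.** *The only stationary point of $J$ in $\mathcal U$ is $0$. For every integer $k\ge1$ there is a relatively closed smooth submanifold of $\mathcal U$ through $0$, of codimension $\lesssim k^{n-1}$, on which*
$$0\le J(h)-J(0)\lesssim4^{-k}\|h\|_s^2 .$$

*Proof.* The function $J\circ\Phi^{-1}$ is quadratic and strictly convex. For the submanifolds, intersect the subspaces of Lemma 1.2 with $X^s$ and take preimages under $\Phi$. □

**Remark 2.6.** The normal form fails without the volume constraint. Let $f=1$, $g=0$ and $u_d=u_0$, and let $\Gamma$ be smooth but not analytic. The unconstrained Hessian vanishes in the direction $1/m$, which is the exceptional direction of [8]. A chart $\Phi$ with $\Phi'(0)=I$ would give minimizers $h=\Phi^{-1}(\tau/m)=\tau/m+o(\tau)$. For small $\tau$ of one sign, $\overline{\Omega^\star}\subset\Omega_h$, and $u_h-u_0$ is constant on $\Omega^\star$. Then $\Gamma$ is a regular level surface of the analytic function $u_h$, a contradiction.

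## 3. Exact Stability Asymptotics

**3.1. Comparison with the Hessian.** Fix $M>0$ and $1/2\le t<s$. From now on constants may depend on both. For $\eta>0$ define
$$\begin{aligned}\omega(\varepsilon)&=\sup\big\{\|h\|_t:\ h\in X^s,\ \|h\|_s\le M,\ \|h\|_{1/2}\le\eta,\ J(h)-J(0)\le\varepsilon^2/2\big\},\\ \omega_0(\varepsilon)&=\sup\big\{\|h\|_t:\ h\in X^s,\ \|h\|_s\le M,\ \nabla^2J(0)[h,h]\le\varepsilon^2\big\}.\end{aligned}$$
The first quantity measures how far a nearly optimal domain can be from $\Omega^\star$. The second is the prediction of the Hessian. We write $L=\log(1/\varepsilon)$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.4, let $\eta$ be sufficiently small, depending on $M$. Then, as $\varepsilon\to0$,*
$$\omega(\varepsilon)=\big(1+\mathcal O(L^{-a})\big)\,\omega_0(\varepsilon),\qquad L^{-(s-t)}\lesssim\omega_0(\varepsilon)\lesssim L^{-(s-t)}.$$

*Proof.* The upper bound for $\omega_0$ follows from Lemma 1.4 and (1.8) with $j=\lfloor L\rfloor$. For the lower bound, take $k=\lceil2L\rceil$ in Lemma 1.2. By counting dimensions, its subspace contains some $h\in V_{Ck}$ with $\|h\|_s=M$. Then $\|Ah\|\le\varepsilon$ for small $\varepsilon$, and $\|h\|_t\gtrsim L^{-(s-t)}$.

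Let $C\ge1$ be the constant of Lemma 1.4, and put $C_M=C(M+1)+1$. Use Proposition 1.6 with $\delta=2^\sigma C_M+1$. If $\|h\|_s\le M$ and $|h|_j<\delta$, then Lemma 1.4, applied to $h+q_j(h)$, gives
$$|h|_j\le C\big(M+e^j\|R(h)\|\big)+\mathcal O(j^{-a}). \tag{3.1}$$
Choose $j_1\ge j_0$ so that the last term is at most $1$ for $j\ge j_1$, and let $\eta\le j_1^{-\sigma}$.

Let $h$ compete for $\omega(\varepsilon)$. Then $|h|_{j_1}\le M+1\le C_M$, and $\|R(h)\|\le\varepsilon$ by (1.5). If $j_1<j\le L$ and $|h|_{j-1}\le C_M$, then $|h|_j<\delta$, and (3.1) improves this to $|h|_j\le C_M$. By induction, $|h|_j\le C_M$ for $j=\lfloor L\rfloor$. We keep this value of $j$.

By (1.11), the function $(h+q_j(h))/(1+C'j^{-a})$ competes for $\omega_0(\varepsilon)$ if $C'$ is a sufficiently large constant.

Conversely, let $\tilde h$ compete for $\omega_0(\varepsilon)$. Then $|\tilde h|_j\le C_M$ by Lemma 1.4. For large $j$, the contraction principle gives a solution of
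$$h+q_j(h)=(1-C'j^{-a})\tilde h,\qquad|h|_j\le C_M+1/2 .$$
For large $C'$ and small $\varepsilon$, (1.11) and (1.8) show that $h$ competes for $\omega(\varepsilon)$.

In both directions, $\|q_j(h)\|_t\lesssim j^{-a-(s-t)}\lesssim L^{-a}\omega_0(\varepsilon)$. This proves the claim. □

**3.2. The Constant in Two Dimensions.** Let $n=2$, and let $B$ be the closure of a Jordan domain. Let $\zeta$ map $\Omega^\star\setminus B$ conformally onto an annulus $\{b<|\zeta|<1\}$, with $\Gamma$ corresponding to the unit circle. Write
$$\zeta\big(r^\star(\theta)e^{i\theta}\big)=e^{i\phi(\theta)},\qquad k_0=\min_\theta\phi'(\theta).$$
Schauder theory and Hopf's lemma, applied to $\log|\zeta|$, show that $\phi\in C^2$ and $k_0>0$. The use of powers of $\zeta$ as nearly extremal functions is classical in approximation theory, cf. [9].

**Theorem 3.2.** *In this planar setting, and under the assumptions of Theorem 3.1,*
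$$\lim_{\varepsilon\to0}\ \big(\log(1/\varepsilon)\big)^{s-t}\,\omega(\varepsilon)=M\left(\frac{\log(1/b)}{k_0}\right)^{s-t}.$$

*Proof.* By Theorem 3.1 we may replace $\omega$ by $\omega_0$. Fix a small $\delta>0$.

*Upper bound.* Let $h$ compete for $\omega_0(\varepsilon)$, with $\|h\|_t\ge\omega_0(\varepsilon)/2$. Interpolation gives $\|h\|_0\gtrsim L^{-s}$. Let $v$ be the harmonic extension of $mh$. Its complex derivative is holomorphic. It is $\mathcal O(1)$ on compact subsets of $\Omega^\star$, and $\mathcal O(\varepsilon)$ on compact subsets of the interior of $B$.

Choose a closed Jordan region $B'$ in the interior of $B$ whose harmonic measure in $\{\varrho<1-d_0\}\setminus B'$ exceeds $1-\delta$ near $\partial B$. This is possible by Beurling's estimate, on taking $B'$ close to $B$. The two-constants theorem gives $|\nabla v|\lesssim\varepsilon^{1-\delta}$ on a fixed curve $|\zeta|=b'$, with $b'>b$ close to $b$.

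For $\ell\ne0$, the $\ell$-th Fourier coefficient of $v$ on $|\zeta|=\tau$ is a combination of $\tau^{|\ell|}$ and $\tau^{-|\ell|}$. Its value and its derivative at $b'$ are $\mathcal O(\varepsilon^{1-\delta})$. Its value at $1$ is therefore $\mathcal O(\varepsilon^{1-\delta}b^{-|\ell|})$. Put
$$N=(1-2\delta)L/\log(1/b).$$
In the variable $\phi$, the modes $0<|\ell|\le N$ of $mh$ then have total $L^2$-norm $\mathcal O(\varepsilon^\delta)=o(\|h\|_0)$.

The zero mode is $o(\|h\|_0)$ as well. Indeed, $\int mh\,(m\phi')^{-1}d\phi=\int h\,d\theta=0$, while $(m\phi')^{-1}$ has nonzero mean and Fourier tails tending to zero.

Consider $w=(\phi')^{-1/2}h$, for which $\|w\|_{L^2(d\phi)}=\|h\|_0$. It is the product of $mh$ with a fixed continuous function. Approximating that function uniformly by trigonometric polynomials in $\phi$, we see that the modes $|\ell|\le(1-\delta)N$ of $w$ have norm $o(\|h\|_0)$. Hence
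$$(1-\delta-o(1))\,N\|h\|_0\le\|\partial_\phi w\|_{L^2(d\phi)}\le k_0^{-1}\|h\|_1+C\|h\|_0 .$$
The function $\tau\mapsto\log\|h\|_\tau$ is convex, so its mean slope on $[t,s]$ is at least its mean slope on $[0,1]$. Therefore
$$\|h\|_t\le M\big((1-\delta-o(1))\,k_0N\big)^{-(s-t)}.$$
Letting $\varepsilon\to0$ and then $\delta\to0$ proves the upper bound.

*Lower bound.* Fix $b'\in(b,1)$, and let $v_\ell$ be the harmonic extension of $e^{i\ell\phi}$, $\ell\ge1$. Choose a smooth cut-off $\chi_0$ that vanishes near $B$ and equals $1$ where $|\zeta|\ge(b+b')/2$. Then $v_\ell-\chi_0\zeta^\ell$ vanishes on $\Gamma$ and has Laplacian $\mathcal O((b')^\ell)$. The energy estimate gives
$$\|\nabla v_\ell\|_{L^2(B)}\lesssim(b')^\ell. \tag{3.2}$$

Given $\gamma>0$, choose a real trigonometric polynomial $\psi$ in $\phi$, concentrated near a minimum point of $\phi'$, such that
$$\|\psi/m\|_0=1,\qquad\|(\phi'-k_0)\psi/m\|_0\le\gamma .$$
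For integers $N$ put $h_0=(\psi\cos N\phi-d_N)/m$, where the constant $d_N$ makes the mean of $h_0$ zero. By the Riemann–Lebesgue lemma, $d_N\to0$ and $\|h_0\|_0\to2^{-1/2}$. By (3.2), $\|Ah_0\|\lesssim(b')^N$.

Let $\xi$ be the part of $h_0$ whose frequencies in the variable $\theta$ satisfy $\big||\ell|/N-k_0\big|>\delta$, where $\delta<k_0$. For large $N$,
$$\big\|(-iN^{-1}\partial_\theta-k_0)\big(\psi e^{iN\phi}/m\big)\big\|_0\le2\gamma .$$
On the frequencies of $\xi$ we have $1+|\ell|/N\le C_\delta|\ell/N-k_0|$. So Parseval's identity gives, for large $N$,
$$\|\xi\|_0+N^{-1/2}\|\xi\|_{1/2}\le C_\delta\gamma,$$
with $C_\delta$ independent of $\gamma$. In particular, $\|h_0-\xi\|_0\ge1/2$ if $\gamma$ is small.

Take $\tilde\xi$ from (1.12) with $j=\lceil N\log(1/b)\rceil$, and set $h=h_0-\xi+\tilde\xi\in X^s$. Then $\|Ah\|\lesssim(b')^N$. By (1.8), $\|\tilde\xi\|_\tau\le C_\delta\gamma N^\tau$ for $1/2\le\tau\le s$. All frequencies of $h_0-\xi$ satisfy $\big||\ell|/N-k_0\big|\le\delta$. For small $\gamma$ and large $N$, it follows that $\|h\|_s\ge1$ and
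$$\frac{\|h\|_t}{\|h\|_s}\ge N^{-(s-t)}\,\frac{(k_0-\delta)^t-C_\delta\gamma}{(k_0+2\delta)^s+C_\delta\gamma}.$$
The function $Mh/\|h\|_s$ competes for $\omega_0(\varepsilon)$ for a suitable $N=L/\log(1/b')+\mathcal O(1)$. Letting successively $\varepsilon\to0$, $\gamma\to0$, $\delta\to0$ and $b'\to b$ proves the lower bound. □
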